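# ON THE RANGE OF VALIDITY OF THE MINIMAX MAXIMUM PRINCIPLE FOR SMOOTH SYSTEMS WITH AN ARBITRARY SET OF DISTURBANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider open-loop control problems with $C^1$ data in which inclusions in solid cones must hold for every disturbance in a set $W$ of measurable signals. Controls and disturbances take values in compact sets, but $W$ is otherwise arbitrary. We prove a Fritz John condition. It yields the minimax maximum principle almost everywhere outside a set of times determined by $W$, and this set cannot be reduced. Consequently the principle holds for all problems with a given $W$ if and only if the state equations are approximately convexlike uniformly over $W$, and if and only if relaxation never changes the minimax value. This is the case for bounded outputs of linear systems of bounded order with arbitrary constant coefficients. For an Axiom A flow without cycles, run at an unknown constant speed, it is the case exactly when the entropy is zero.

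*Key words and phrases.* Inclusion constraints, minimax optimal control, Fritz John condition, maximum principle, convexlikeness, narrow operators.

## 1. Introduction

Khanh and Luu [9] studied the problem
$$\min F(x,u),\qquad G(x,u)\subset -M,\qquad p(x,u)=0,$$
where $F$ and $G$ are multifunctions and $u$ ranges over a set without structure. As in the scheme of Ioffe and Tihomirov [8], their multiplier rule rests on differentiability in $x$ and convexlikeness in $u$. The inclusion constraint leads them to a stronger convexlikeness, in which one value of the parameter must serve all elements of $G(x,u)$ at once.

In optimal control an approximate convexlikeness is normally obtained by switching rapidly between two controls. If the elements of $G(x,u)$ are the outcomes of different disturbances, one switching pattern has to work for all of them. This is possible when the disturbances form a compact family. One then has the minimax maximum principle, in which the Hamiltonian is averaged over the worst cases; see Vinter [15], who allows nonsmooth data, and also [1, 16]. At the other extreme, an unrestricted measurable disturbance can follow any switching. For that case Warga [16, Chapter X] introduced hyperrelaxed controls and obtained different conditions; see also [11].

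Many natural classes lie between these extremes, the simplest being a sinusoid of unknown frequency. We know of no earlier result that decides for which classes the principle holds. We settle this question for smooth data.

- Theorem 1 is a multiplier rule for every class $W$, with no convexlikeness assumption.
- Theorem 2 derives the averaged maximum condition outside a set of times $D(W)$, and shows that this set cannot be reduced.
- Theorem 3 shows that approximate convexlikeness is necessary, as well as sufficient, for the principle to hold in all problems with a given $W$.

Section 3 determines $D(W)$ for several classes generated by dynamical systems.

Let $I=[0,T]$ and $X=C(I;\mathbb R^n)$, and let $A$ and $B$ be compact metric spaces. The set $U$ of measurable controls $u:I\to A$ is complete for the metric $d(u,v)=|\{u\ne v\}|$, where $|\cdot|$ is Lebesgue measure. Let $W$ be any nonempty set of measurable signals $w:I\to B$, and let $w^*$ be one fixed measurable signal, called nominal.

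Put $\mathcal L=L^1(I;C(B))$. A *relaxed signal* is a measurable family $\omega=(\omega_t)$ of probability measures on $B$. We write $\varphi(t,\omega_t)$ for $\int\varphi(t,b)\,\omega_t(db)$. The set $\mathcal R$ of relaxed signals is compact and metrizable in the weakest topology that makes $\omega\mapsto\int_I\varphi(t,\omega_t)\,dt$ continuous for all $\varphi\in\mathcal L$ [16, Chapter IV]. Let $\overline W$ be the closure of $W$ in $\mathcal R$.

Let $Y$ and $Z$ be separable Banach spaces. Let $K\subsetneq Y$ and $M\subset Z$ be closed convex cones with interior points $e_K$ and $e_M$, and let $Q\subset\mathbb R^n$ be closed. We assume throughout:

(i) $f:I\times\mathbb R^n\times A\times B\to\mathbb R^n$ is measurable in $t$, and $f$, $f_x$ are bounded and continuous in $(x,a,b)$;

(ii) $F:X\times\mathcal R\to Y$ and $G:X\times\mathcal R\to Z$ are continuous and have jointly continuous Fréchet derivatives $F_x$, $G_x$.

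Let $x_{u,\omega}$ solve $\dot x=f(t,x,u(t),\omega_t)$, $x(0)=x_0$. It depends continuously on $\omega$. It is Lipschitz in $u$ uniformly in $\omega$, and all these trajectories lie in a compact convex subset of $X$. Our problem is
$$
\begin{aligned}
&\min\ y\quad\text{over }(u,y)\in U\times Y,\\
&\{F(x_{u,w},w):w\in W\}\subset y-K,\\
&\{G(x_{u,w},w):w\in W\}\subset -M,\\
&x_{u,w^*}(T)\in Q.
\end{aligned}\tag{$P_W$}
$$
For $Y=\mathbb R$ and $K=\mathbb R_+$ this minimizes the worst-case cost. State constraints are covered by $Z=C(I)$. A feasible pair $(u_0,y_0)$ is a *local weak minimum* if no feasible $(u,y)$ with $u$ close to $u_0$ has $y-y_0\in-\operatorname{int}K$.

Fix a feasible pair $(u_0,y_0)$ and write $x_\omega=x_{u_0,\omega}$. With $K^*$ and $M^*$ the dual cones, set
$$\Theta=\overline W\times\{(\lambda,\mu)\in K^*\times M^*:\langle\lambda,e_K\rangle+\langle\mu,e_M\rangle=1\}.$$
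This is a compact metrizable space when the second factor has the weak\* topology. For $\theta=(\omega,\lambda,\mu)$ put
$$\ell_\theta(u)=\langle\lambda,F(x_{u,\omega},\omega)-y_0\rangle+\langle\mu,G(x_{u,\omega},\omega)\rangle .$$
Both terms are nonpositive at $u_0$, so both vanish on the *active set* $\Theta_0=\{\theta:\ell_\theta(u_0)=0\}$.

Let $\Gamma_\omega(t)=f_x(t,x_\omega(t),u_0(t),\omega_t)$, and regard $\Lambda_\theta=F_x(x_\omega,\omega)^*\lambda+G_x(x_\omega,\omega)^*\mu$ as a vector measure on $I$. The costate and the increment of the Hamiltonian are defined by
$$q_\theta(t)=\Lambda_\theta((t,T])+\int_t^T\Gamma_\omega(s)^\top q_\theta(s)\,ds,$$
$$h_\theta(t,a,b)=q_\theta(t)\cdot\big[f(t,x_\omega(t),a,b)-f(t,x_\omega(t),u_0(t),b)\big].$$
For $\xi\in\mathbb R^n$ define $h^*_\xi(t,a)$ by the same formulas, with $\omega=w^*$, $b=w^*(t)$ and $\xi\delta_T$ in place of $\Lambda_\theta$. We use jointly Borel versions of $q_\theta(t)$ and $\omega_t$, obtained as limits of averages over $[t,t+1/j]$.

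A *multiplier* is a pair $(\pi,\xi)$, where $\pi\ge0$ is a Borel measure on $\Theta_0$ and
$$\xi\in N_Q(x_{w^*}(T)),\qquad \pi(\Theta_0)+|\xi|=1.$$
Here $N_Q$ is the limiting normal cone.

**Definition 1.** A measurable set $S\subset I$ is *tracked* by $W$ if there are $\delta>0$ and bounded $\varphi_1,\dots,\varphi_m\in\mathcal L$ such that
$$\sup_{w\in W}\max_j\Big|\int_I s(t)\varphi_j(t,w(t))\,dt\Big|\ge\delta\int_I|s(t)|\,dt\tag{1}$$
for every measurable $s:I\to\{-1,0,1\}$ that vanishes outside $S$.

Thus every switching pattern on $S$ is correlated with some disturbance. Measurable subsets of tracked sets are tracked. So is the union of two disjoint tracked sets: multiply each list of functions by the indicator of its set and join the lists. Hence there is a set $D(W)$, unique up to null sets, that is an increasing countable union of tracked sets and contains almost all of every tracked set. We call it the *tracking set* of $W$.

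Inequality (1) is a condition of the type introduced by Rosenthal [13] for sign-embeddings of $L^1$. Its failure on all sets of positive measure corresponds to the narrow operators of [12].

**Definition 2.** A *divisible variation* $\mathcal V$ consists, for every $k\ge1$, of a control $v_k$ and $2^k$ disjoint measurable sets $E_{k,l}\subset I$, with $\sup_{k,l}2^k|E_{k,l}|<\infty$. Its effects are
$$L_{\mathcal V}(\theta)=\limsup_{k\to\infty,\ \theta'\to\theta}\ \max_l\ 2^k\int_{E_{k,l}}h_{\theta'}(t,v_k(t),\omega'_t)\,dt,$$
$$L^*_{\mathcal V}(\xi)=\limsup_{k\to\infty}\ \max_l\ 2^k\int_{E_{k,l}}h^*_\xi(t,v_k(t))\,dt.$$
Here $\theta'=(\omega',\lambda',\mu')\in\Theta$, and $\theta'=\theta$ is allowed.

The function $L_{\mathcal V}$ is bounded and upper semicontinuous, and $L^*_{\mathcal V}$ is positively homogeneous.

**Definition 3.** The control $u_0$ is *stably improvable* if there is $c>0$ with the following property. For every measurable $O\subset I$ with $|O|\le c$ and every $\varepsilon\in(0,c]$, there is a control $u$ with $u=u_0$ on $O$, $d(u,u_0)\le\varepsilon$, and
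$$\ell_\theta(u)\le\ell_\theta(u_0)-c\varepsilon\quad\text{whenever }\ell_\theta(u_0)\ge-c.$$

## 2. Main results

We begin with a rule that holds for every $W$.

**Theorem 1** (Fritz John necessary condition). *Assume* (i) *and* (ii)*, and let $(u_0,y_0)$ be feasible for $(P_W)$.*

(a) *If $(u_0,y_0)$ is a local weak minimum, there is a multiplier $(\pi,\xi)$ such that*
$$\int_{\Theta_0}L_{\mathcal V}\,d\pi+L^*_{\mathcal V}(\xi)\ge0\quad\text{for every divisible variation }\mathcal V.\tag{2}$$

(b) *If $Q=\mathbb R^n$, a multiplier satisfying* (2) *exists if and only if $u_0$ is not stably improvable.*

The proof needs two lemmas. Below, $c_1,c_2,\dots$ are constants independent of $\theta$.

**Lemma 1.** *The functions $h_\theta$ are uniformly bounded. For each $v\in U$, the map $\theta\mapsto h_\theta(\cdot,v(\cdot),\cdot)$ is continuous from $\Theta$ into $\mathcal L$. For every $\eta>0$ there is $\rho>0$ such that*
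$$\Big|\ell_\theta(u')-\ell_\theta(u)-\int_I\big[h_\theta(t,u'(t),\omega_t)-h_\theta(t,u(t),\omega_t)\big]dt\Big|\le\eta\,d(u,u')\tag{3}$$
*for all $\theta\in\Theta$ and all $u,u'$ within distance $\rho$ of $u_0$. The same estimate holds for $\xi\cdot x_{u,w^*}(T)$ and $h^*_\xi$ when $|\xi|\le1$.*

*Proof.* If $\dot z=\Gamma_\omega z+g$ and $z(0)=0$, integration by parts gives
$$\langle\Lambda_\theta,z\rangle=\int_I q_\theta\cdot g\,dt.\tag{4}$$
The measures $\Lambda_\theta$ are bounded and depend weak\* continuously on $\theta$. So the functions $q_\theta$ are uniformly bounded in supremum norm and in variation, and they form a relatively compact subset of $L^1$. For fixed $g\in L^\infty$, the solution $z$ depends continuously on $\omega$. By (4), $\theta\mapsto q_\theta$ is therefore weakly continuous into $L^1$, and by compactness it is norm continuous. The first two assertions follow.

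Put $\varepsilon=d(u,u')$, $x=x_{u,\omega}$, $x'=x_{u',\omega}$ and $z=x'-x$. Then $\|z\|\le c_1\varepsilon$, and $x,x'$ are within $c_1\rho$ of $x_\omega$. Omitting the arguments $t$ and $\omega_t$, we have $\dot z=\Gamma_\omega z+g+r$, where
$$g=f(x_\omega,u')-f(x_\omega,u),$$
$$r=\big[f(x',u)-f(x,u)-\Gamma_\omega z\big]+\big[f(x',u')-f(x',u)-g\big].$$
Let $\varkappa(t,\cdot)$ be the modulus of continuity of $f_x$ in $x$, uniform in $(a,b)$, on a ball containing all trajectories. The first bracket is at most $\varkappa(t,c_1\rho)|z|$ where $u=u_0$, and at most $c_2|z|$ elsewhere. The second vanishes where $u=u'$, and is at most $c_2\rho$ elsewhere. Therefore
$$\|r\|_{L^1}\le c_3\Big(\rho+\int_I\varkappa(t,c_1\rho)\,dt\Big)\varepsilon.$$
The factor in parentheses tends to $0$ with $\rho$, by dominated convergence. The derivatives $F_x$ and $G_x$ are uniformly continuous on compact sets, so $\ell_\theta(u')-\ell_\theta(u)=\langle\Lambda_\theta,z\rangle+o(1)\varepsilon$, uniformly as $\rho\to0$. Now (4) gives (3). The nominal case is identical. ∎

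The next lemma takes the place of convexlikeness. Convex combinations of controls cannot in general be approximated uniformly over $W$, but randomly chosen pieces of divisible variations can always be superposed.

**Lemma 2.** *Let $\mathcal V^1,\dots,\mathcal V^m$ be divisible variations, not necessarily distinct, with $\sum_iL_{\mathcal V^i}<0$ on $\Theta_0$. Then there are $c>0$ and $k_0$ with the following property. If $|O|\le c$, $u=u_0$ outside $O$, and $k\ge k_0$, there is a control $u'$ with $u'=u$ on $O$, $d(u,u')\le2^{-k}/c$, and*
$$\ell_\theta(u')\le\ell_\theta(u)-c2^{-k}\quad\text{whenever }\ell_\theta(u_0)\ge-c.$$
*If also $\sum_iL^*_{\mathcal V^i}(\xi)<0$ for a given unit vector $\xi$, one can require in addition that*
$$\xi\cdot x_{u',w^*}(T)\le\xi\cdot x_{u,w^*}(T)-c2^{-k}.$$

*Proof.* There is $\kappa>0$ such that
$$\sum_i\max_l2^k\int_{E^i_{k,l}}h_\theta(t,v^i_k(t),\omega_t)\,dt\le-\kappa\tag{5}$$
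for all large $k$ and all $\theta$ with $\ell_\theta(u_0)\ge-\kappa$. Otherwise there would be $k_j\to\infty$ and $\theta_j\to\theta\in\Theta_0$ at which the left side has nonnegative lower limit. This would give $\sum_iL_{\mathcal V^i}(\theta)\ge0$. Under the additional hypothesis, we decrease $\kappa$ so that (5) also holds for $h^*_\xi$.

Choose $l_1,\dots,l_m$ independently and uniformly at random, and put $E^i=E^i_{k,l_i}$. A given $t$ lies in $E^i$ with probability at most $2^{-k}$. Taking expectations, we find a choice for which
$$\sum_i|E^i\cap O|+\sum_{i\ne j}|E^i\cap E^j|\le m2^{-k}|O|+m^24^{-k}T.$$
Let $u'=v^i_k$ on $E^i\setminus(O\cup\bigcup_{j\ne i}E^j)$, and let $u'=u$ elsewhere. Then $d(u,u')\le c_42^{-k}$. Where the control has been changed, $u=u_0$ and $h_\theta(t,u(t),\cdot)=0$. So for $\ell_\theta(u_0)\ge-\kappa$, the integral in (3) is at most
$$2^{-k}\big(-\kappa+c_5(m|O|+m^2T2^{-k})\big).$$
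Apply Lemma 1 with $\eta=\kappa/(4c_4)$, and take $c$ small and $k_0$ large. The same computation applies to $h_\xi^*$. ∎

*Proof of Theorem 1.* We use the following consequence of Fan's minimax theorem [5], applied to $(\pi,L)\mapsto\int L\,d\pi$.

> Let $\mathcal C$ be a convex set of bounded upper semicontinuous functions on a compact metric space, each with nonnegative maximum. Then some probability measure gives every member of $\mathcal C$ a nonnegative integral.

(a) Put $\bar\ell(u)=\max_\Theta\ell_\theta(u)$ and $e(u)=x_{u,w^*}(T)$. Suppose $\bar\ell(u)\le-\eta<0$ and $e(u)\in Q$. Taking first $\mu=0$ and then $\lambda=0$ shows that $(u,y_0-\eta e_K)$ is feasible. This cannot happen for $u$ near $u_0$. In particular $\bar\ell(u_0)=0$, so $\Theta_0\neq\emptyset$.

Following a standard penalization (see [2]), set
$$\Psi_j(u)=\max\{\bar\ell(u)+j^{-2},\ \operatorname{dist}(e(u),Q)\}.$$
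This function is continuous and nonnegative, and $\Psi_j(u_0)=j^{-2}$. It is positive on a neighborhood of $u_0$ that does not depend on $j$. Ekeland's principle [4] gives $u_j$ with $d(u_j,u_0)\le1/j$ and
$$\Psi_j(u)\ge\Psi_j(u_j)-d(u,u_j)/j\qquad(u\in U).\tag{6}$$
Along a subsequence, one of two cases occurs.

*Case 1:* $e(u_j)\in Q$ for all $j$. Put $\Theta_1=\Theta_0$.

*Case 2:* $e(u_j)\notin Q$ for all $j$. Let $n_j$ be a point of $Q$ nearest to $e(u_j)$. We may assume that the unit vectors $\xi_j$ in the direction of $e(u_j)-n_j$ converge to some $\xi^0$, which lies in $N_Q(e(u_0))$. Let $\Theta_1$ be $\Theta_0$ with an isolated point $*$ added, and put $L_{\mathcal V}(*)=L^*_{\mathcal V}(\xi^0)$.

We claim that $\max_{\Theta_1}\sum_iL_{\mathcal V^i}\ge0$ for every finite list of divisible variations. Suppose not. Fix a large $j$ and apply Lemma 2 with $u=u_j$ and $O=\{u_j\ne u_0\}$, and with $\xi=\xi^0$ in Case 2. For large $k$, the resulting $u'$ has the following properties.

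- If $\ell_\theta(u_0)\ge-c$, then $\ell_\theta(u')+j^{-2}\le\Psi_j(u_j)-c2^{-k}$.
- For all other $\theta$ we have $\ell_\theta(u')+j^{-2}<0$, because the functions $\ell_\theta$ are uniformly Lipschitz.
- In Case 1, $\operatorname{dist}(e(u'),Q)=O(2^{-k})$.
- In Case 2,
$$|e(u')-n_j|\le|e(u_j)-n_j|+\xi_j\cdot(e(u')-e(u_j))+O(4^{-k})\le\Psi_j(u_j)-\tfrac c2\,2^{-k},$$
because $\xi_j$ is close to $\xi^0$ and $|e(u')-e(u_j)|\le c_12^{-k}/c$.

Since $\Psi_j(u_j)>0$, it follows that $\Psi_j(u')\le\Psi_j(u_j)-\frac c2\,2^{-k}$ for large $k$. This contradicts (6) when $j>2/c^2$, and the claim is proved.

Repetitions are allowed in the list. So the claim extends to nonnegative rational combinations of the functions $L_{\mathcal V}$, and by boundedness to nonnegative real combinations. Fan's theorem gives a probability measure $\hat\pi$ on $\Theta_1$ with $\int L_{\mathcal V}\,d\hat\pi\ge0$ for all $\mathcal V$. Let $\pi$ be its restriction to $\Theta_0$. Put $\xi=0$ in Case 1 and $\xi=\hat\pi(\{*\})\xi^0$ in Case 2. Then (2) holds.

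(b) Here $\xi=0$. If $\Theta_0=\emptyset$, there is no multiplier and Definition 3 holds vacuously for small $c$. So assume $\Theta_0\ne\emptyset$.

Suppose that no multiplier satisfies (2). By Fan's theorem and rational approximation, some finite sum $\sum_iL_{\mathcal V^i}$ is negative on $\Theta_0$. For small $\varepsilon$, apply Lemma 2 with $u=u_0$ and with $k$ chosen so that $\varepsilon/2<2^{-k}/c\le\varepsilon$. The gain is at least $c^2\varepsilon/2$, so $u_0$ is stably improvable.

Conversely, let $u_0$ be stably improvable. Apply Definition 3 successively $2^k$ times with $\varepsilon=c2^{-k}$, each time taking for $O$ the union of the sets already modified. This gives $2^k$ disjoint sets $E_{k,l}$ of measure at most $c2^{-k}$. Let $v_k$ agree with the $l$-th control on $E_{k,l}$. By (3), the resulting variation has $L_{\mathcal V}\le-c^2$ on $\Theta_0$. Hence no multiplier satisfies (2). ∎

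We now turn (2) into pointwise conditions. Condition (7) below is the maximum condition of the minimax principle, written as a minimum: $u_0(t)$ minimizes the Hamiltonian averaged over the worst cases.

**Theorem 2** (maximum principle). *Let $W$ be arbitrary and $D=D(W)$.*

(a) *Under* (i) *and* (ii)*, every local weak minimum of $(P_W)$ has a multiplier $(\pi,\xi)$ such that*
$$\int_{\Theta_0}h_\theta(t,a,\omega_t)\,\pi(d\theta)+h^*_\xi(t,a)\ge0\quad\text{for all }a\in A\tag{7}$$
*at almost every $t\notin D$, and*
$$\int_{\Theta_0}\max_{b\in B}h_\theta(t,a,b)\,\pi(d\theta)+h^*_\xi(t,a)\ge0\quad\text{for all }a\in A\tag{8}$$
*at almost every $t\in D$.*

(b) *For every $\eta>0$ there are a set $S\subset D$ with $|D\setminus S|<\eta$ and a problem $(P_W)$ satisfying* (i) *and* (ii)*, with finite-dimensional $Y$ and $Z$, that has the following property. At one of its global weak minima, every multiplier violates* (7) *at almost every $t\in S$.*

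**Lemma 3.** *Let $\mathcal K\subset\mathcal L$ be compact, and suppose that its members do not depend on $b$ for $t\in D$. For every $k$ and $\eta>0$ there is a measurable partition of $I$ into $2^k$ sets $E_l$ such that*
$$\Big|\int_{E_l}\varphi(t,\omega_t)\,dt-2^{-k}\int_I\varphi(t,\omega_t)\,dt\Big|\le\eta\qquad(\varphi\in\mathcal K,\ \omega\in\overline W).$$

*Proof.* By approximation in $\mathcal L$, we may assume that $\mathcal K$ consists of finitely many bounded functions. Regard them as one vector function $\varphi$, with the maximum norm. By continuity it suffices to treat $\omega=w\in W$. On $D$ the integrands do not depend on $w$, and Lyapunov's convexity theorem splits $D$ with no error.

On $I\setminus D$ we use the exhaustion argument from the theory of sign-embeddings [12, 13]. Let $S\subset I\setminus D$ be measurable and $\delta=\eta/T$. Call a measurable $s:I\to\{-1,0,1\}$ *good* if $\{s\ne0\}$ is a subset of $S$ of positive measure and
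$$\sup_{w\in W}\Big|\int_Is(t)\varphi(t,w(t))\,dt\Big|\le\delta\int_I|s|\,dt.$$
A maximal family of good functions with disjoint supports is countable. These supports cover almost all of $S$, since otherwise the remainder would be a tracked set of positive measure outside $D$. The sum of the family therefore splits $S$ into two sets $S_\pm$ with
$$\Big|\int_{S_\pm}\varphi(t,w(t))\,dt-\frac12\int_S\varphi(t,w(t))\,dt\Big|\le\frac\eta2\qquad(w\in W).$$
Start from $I\setminus D$ and halve $k$ times. Each step halves the previous error and adds at most $\eta/2$, so the error never exceeds $\eta$. Finally, join these pieces to the pieces of $D$. ∎

*Proof of Theorem 2.* (a) Take the multiplier of Theorem 1. Define
$$\tilde h_\theta(t,a,b)=\begin{cases}h_\theta(t,a,b),&t\notin D,\\ \max_{b'}h_\theta(t,a,b'),&t\in D.\end{cases}$$
Fix $v\in U$. By Lemma 1, the functions $\tilde h_\theta(\cdot,v(\cdot),\cdot)$, $\theta\in\Theta$, together with $h^*_\xi(\cdot,v(\cdot))$ and the constant $1$, form a compact subset of $\mathcal L$. Apply Lemma 3 to it with $\eta=4^{-k}$, and put $v_k=v$. Because the constant $1$ is included, the resulting partitions define a divisible variation $\mathcal V$.

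We have $h_\theta\le\tilde h_\theta$, and $\int_I\tilde h_\theta(t,v(t),\omega_t)\,dt$ is continuous in $\theta$. Hence
$$L_{\mathcal V}(\theta)\le\int_I\tilde h_\theta(t,v(t),\omega_t)\,dt,\qquad L^*_{\mathcal V}(\xi)=\int_Ih^*_\xi(t,v(t))\,dt.$$
By (2) and Fubini's theorem,
$$\int_I\Big[\int_{\Theta_0}\tilde h_\theta(t,v(t),\omega_t)\,\pi(d\theta)+h^*_\xi(t,v(t))\Big]dt\ge0.$$
Take $v=a$ on an arbitrary measurable set and $v=u_0$ elsewhere. Letting $a$ run through a countable dense subset of $A$, and using continuity in $a$, we obtain (7) and (8).

(b) Choose a tracked set $S\subset D$ with $|D\setminus S|<\eta$, and take $\delta$ and $\varphi_1,\dots,\varphi_m$ from (1). With $A=\{-1,0,1\}$, consider the system
$$\dot z_0=1_S(t)u^2,\qquad\dot z_j=1_S(t)\,u\,\varphi_j(t,w)\quad(1\le j\le m),\qquad z(0)=0.\tag{9}$$
Let $F$ have the $2m$ components $\pm z_j(T)-\delta z_0(T)$, with $K=\mathbb R^{2m}_+$ and $e_K=(1,\dots,1)$. Let $G\equiv-1$, $M=\mathbb R_+$ and $Q=\mathbb R^{m+1}$.

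By (1) with $s=1_Su$, no feasible $(u,y)$ has all components of $y$ negative. So $(u_0,y_0)=(0,0)$ is a global weak minimum. For any multiplier, $\xi=0$ and $\pi$ is a probability measure. On $\Theta_0$ we have $\mu=0$, and the components of $\lambda$ sum to $1$. For almost every $t\in S$, the left side of (7) therefore has the form $\beta(t)a-\delta a^2$. Its values at $a=1$ and $a=-1$ add up to $-2\delta$, so one of them is negative. ∎

To compare with [9], write the state equations of all disturbances as one equation $p(x,u)=0$, where $x=(x_w)_{w\in W}$ and
$$p(x,u)=\Big(x_w-x_0-\int_0^{\,\cdot}f(t,x_w(t),u(t),w(t))\,dt\Big)_{w\in W}\in\ell^\infty(W;X).$$
Convexlikeness of $p(x,\cdot)$ means that $p(x,U)$ is convex. For a relaxed control $r=(r_t)$, that is, a measurable family of probability measures on $A$, let $x_{r,w}$ solve $\dot x=\int f(t,x,a,w(t))\,r_t(da)$, $x(0)=x_0$.

**Theorem 3.** *For any $W$ the following are equivalent. In* (b)–(d)*, all data other than $I$, $B$ and $W$ are arbitrary, subject to* (i) *and* (ii).

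(a) $|D(W)|=0$.

(b) *Every local weak minimum of every problem $(P_W)$ has a multiplier satisfying* (7) *almost everywhere on $I$.*

(c) *For every $f$ and every family $x=(x_w)$ that is relatively compact in $X$, the closure of $p(x,U)$ is convex.*

(d) *For every $f$ and every continuous $g:\mathbb R^n\to\mathbb R$,*
$$\inf_{u\in U}\sup_{w\in W}g(x_{u,w}(T))=\inf_r\sup_{w\in W}g(x_{r,w}(T)).$$

*Proof.* The equivalence of (a) and (b) follows from Theorem 2.

Assume (a). Fix a relaxed control $r$, a compact set $\mathcal X\subset X$ and $\varepsilon>0$. The functions
$$\varphi(t,a,b)=1_{[0,\tau]}(t)f_i(t,x(t),a,b)\qquad(\tau\in I,\ x\in\mathcal X,\ 1\le i\le n)$$
form a compact subset of $L^1(I;C(A\times B))$. Move the mass of $r_t$ to a fine finite net of $A$, and round the weights to multiples of $2^{-k}$. For large $k$ this gives controls $v_1,\dots,v_{2^k}$ such that replacing $r_t$ by $2^{-k}\sum_l\delta_{v_l(t)}$ changes each integral $\int_I\varphi(t,r_t,w(t))\,dt$ by at most $\varepsilon$.

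Apply Lemma 3 with $\eta=2^{-k}\varepsilon$ to all the functions $\varphi(t,v_l(t),b)$, and put $u=v_l$ on $E_l$. Then
$$\Big|\int_0^\tau\big[f_i(t,x(t),u(t),w(t))-f_i(t,x(t),r_t,w(t))\big]dt\Big|\le2\varepsilon$$
for all $\tau$, $i$, $x\in\mathcal X$ and $w\in W$. With $r_t=\gamma\delta_{u_1(t)}+(1-\gamma)\delta_{u_2(t)}$ this proves (c). If $\mathcal X$ contains all the trajectories $x_{r,w}$, Gronwall's inequality gives $\sup_w\|x_{u,w}-x_{r,w}\|=O(\varepsilon)$. This proves (d).

Suppose that (a) fails. Take the system (9) with $|S|>0$, and put $g(z)=\max_{j\ge1}|z_j|-\delta z_0$. Every ordinary control has $\sup_wg(z(T))\ge0$. The relaxed control $\frac12(\delta_1+\delta_{-1})$ gives $g(z(T))=-\delta|S|$ for every $w$, so (d) fails. Since (9) does not involve the state on its right side and $g$ is Lipschitz, the same comparison shows that the midpoint of $p(0,1)$ and $p(0,-1)$ is not in the closure of $p(0,U)$. So (c) fails too. ∎

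## 3. Remarks

We now discuss the condition $|D(W)|=0$. It can be tested on intervals. It holds provided that, for every interval $J\subset I$, every $\varphi\in C(B;\mathbb R^m)$ and every $\eta>0$, there is a measurable $s:J\to\{-1,1\}$ with
$$\sup_{w\in W}\Big|\int_Js(t)\varphi(w(t))\,dt\Big|\le\eta.\tag{10}$$
Indeed, suppose that $S$ is tracked and $|S|>0$. Approximate $1_S\cdot(\varphi_1,\dots,\varphi_m)$ within $\delta|S|/2$ in $L^1(I;C(B;\mathbb R^m))$ by a step function of $t$. Applying (10) on each step gives a sign function $s$ such that $1_Ss$ violates (1). It is enough to check (10) for a dense set of functions $\varphi$.

**Example 1** (subexponential classes). Divide $J$ into $N$ equal intervals and record the $N$ averages of $\varphi(w)$ over them. Let $\mathcal N(N,\eta)$ be the least size of an $\eta$-net in the set of these records, for the norm $N^{-1}\sum_i|\cdot|$. *If $\liminf_NN^{-1}\log\mathcal N(N,\eta)=0$ for all $J$, $\varphi$ and $\eta$, then $|D(W)|=0$.*

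To see this, give the intervals independent random signs $s_i$. By Hoeffding's inequality, the probability that $|N^{-1}\sum_is_iz_i|>\eta$ for some point $z$ of the net is at most
$$2m\,\mathcal N(N,\eta)\exp\big(-N\eta^2/(2\|\varphi\|^2)\big).$$
This is less than $1$ for a suitable $N$, and (10) follows with $2\eta|J|$ in place of $\eta$.

If $W$ is relatively compact for convergence in measure, $\mathcal N(N,\eta)$ is bounded in $N$. In particular, constant signals give the smooth minimax principle for a compact parameter set.

**Example 2** (linear systems). *Let $B\subset\mathbb R^d$ and fix $R_0$. Let $W$ consist of signals with values in $B$ whose components solve homogeneous linear differential equations of order at most $R_0$ with constant coefficients. No bound is imposed on the coefficients. Then $|D(W)|=0$.*

It suffices to treat polynomial $\varphi$. For each component $y$ of $\varphi(w)$, extended analytically to $\mathbb R$, the translates of $y$ span a space of dimension at most $R$. Here $R$ depends only on $R_0$ and $\varphi$. So for any step $\tau$ there is a unit vector $(c_0,\dots,c_R)$ with $\sum_jc_jy(\cdot+j\tau)=0$.

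The polynomial $c(\zeta)=\sum_jc_j\zeta^j$ is nonzero almost everywhere on the unit circle. Hence some Laurent polynomial $g$ has $\|1-cg\|_{L^2}<\eta$, for normalized arc length. By compactness of the unit sphere, finitely many $g$ serve for all $c$. Writing $1-cg=\sum_i\rho_i\zeta^i$, we obtain
$$y(t)=\sum_{|i|\le R'}\rho_i\,y(t+i\tau),\qquad\sum_i|\rho_i|^2<\eta^2,$$
where $R'$ depends only on $R$ and $\eta$.

Let $N$ be a power of $2$ and $\tau=|J|/N$. The Rudin–Shapiro signs $s_0,\dots,s_{N-1}$ satisfy $|\sum_js_j\zeta^j|\le\sqrt{2N}$ on the unit circle [14]. Fix $t$ in the first subinterval of $J$ of length $\tau$. Put $y_j=y(t+j\tau)$ for $0\le j<N$, and $y_j=0$ otherwise. Then $y_j=\sum_i\rho_iy_{j+i}$ for all but $2R'$ of the indices $0\le j<N$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\Big|\sum_js_jy_j\Big|\le\|s*\rho\|_{\ell^2}\sqrt N\,\|\varphi\|+c_6\le\sqrt2\,\eta N\|\varphi\|+c_6,$$
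with $c_6$ independent of $N$, $t$ and $w$. Let $s=s_j$ on the $j$-th subinterval and integrate in $t$. The left side of (10) is then at most $(\sqrt2\,\eta\|\varphi\|+c_6/N)|J|$, which can be made arbitrarily small.

In the next two examples $(\psi_t)$ is a continuous flow on $B$. Its initial state and its speed are unknown, so the class of disturbances is
$$W_\psi=\{t\mapsto\psi_{\alpha t}(b):\ b\in B,\ \alpha>0\}.$$

**Example 3.** *Suppose there is a continuous $V:B\to\mathbb R$, nonincreasing along orbits, such that each level set of $V$ carries at most one invariant probability measure. Then $|D(W_\psi)|=0$.* Taking $V$ constant covers all uniquely ergodic flows.

Fix $\varphi$ and $\eta$. There is $\gamma\in(0,1)$ such that the averages of $\varphi(\psi_t(b))$ over $[0,\tau]$ and $[\tau,2\tau]$ differ by at most $\eta$ in each of the following cases:

- $\tau\le\gamma$;
- $\tau\ge1/\gamma$ and $V(b)-V(\psi_{2\tau}(b))\le\gamma$.

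The first case follows from uniform continuity. If the second failed for a sequence $\gamma\to0$, the empirical measures of the two halves would converge, along a subsequence, to two different invariant measures carried by one level set.

Now sweep the switching frequency. Divide $J$ into $k$ equal parts. On the $i$-th part let $s$ be a square wave with $2^i$ full periods, and denote its half-period by $\tau_i$. For any speed $\alpha$, at most $1+2\log_2(1/\gamma)$ parts have $\gamma<\alpha\tau_i<1/\gamma$. Along any orbit, $V$ drops by more than $\gamma$ in at most $(\max V-\min V)/\gamma$ periods. Each of these exceptional parts and periods has length at most $|J|/k$. On every other period the averages over the two halves differ by at most $\eta$. So the left side of (10) is at most $(\eta+c_7/k)|J|$, with $c_7$ independent of $k$, $\alpha$ and $b$.

**Example 4** (horseshoes). *Suppose that on some compact invariant set the flow is conjugate to a suspension of the full two-shift, with a continuous positive roof function. Then $D(W_\psi)=I$.*

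The two constant symbol sequences give disjoint periodic orbits, with periods $P_+$ and $P_-$. Choose $\varphi\in C(B)$ equal to $1$ on the first and $-1$ on the second. Let $\sigma$ be a step function with values $\sigma_i=\pm1$ on consecutive intervals of lengths $\tau_i$. Choose a point $b_\alpha$ whose itinerary begins with blocks of $\lfloor\alpha\tau_i/P_{\sigma_i}\rfloor$ symbols $\sigma_i$.

Away from the ends of a long block, the orbit is close to the corresponding periodic orbit. So the $i$-th block lasts a time $\alpha\tau_i+o(\alpha)$, and $\varphi(\psi_{\alpha t}(b_\alpha))\to\sigma(t)$ in $L^1(I)$ as $\alpha\to\infty$. It follows that
$$\sup_{w\in W_\psi}\int_Is(t)\varphi(w(t))\,dt\ge\int_I|s(t)|\,dt\qquad(s\in L^1(I)),$$
and $I$ is tracked.

Here the principle fails already for an autonomous problem with a scalar cost, a convex control set and no other constraints. The control $u_0=0$ is the only minimizer of
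$$\sup_{w\in W_\psi}\int_I\big(u\,\varphi(w)-\tfrac12u^2\big)\,dt,\qquad u(t)\in[-1,1].$$
The left side of (7) is $\beta(t)a-\frac12a^2$, which is negative at $a=1$ or at $a=-1$.

**Corollary.** *Let $\psi$ be an Axiom A flow without cycles on a closed manifold $B$. Then $W_\psi$ has the equivalent properties of Theorem 3 if and only if the topological entropy of $\psi$ is zero.*

*Proof.* We use standard facts from [6]. The nonwandering set is a finite union of basic sets, and in the absence of cycles these are the chain components. A basic set that is neither an equilibrium nor a periodic orbit contains a horseshoe. If there is such a set, the entropy is positive and Example 4 applies.

Otherwise the entropy is zero. Conley's theorem [3] gives a continuous function, nonincreasing along orbits, that is constant on each chain component and takes different values on different components. Every invariant measure is carried by the basic sets, and each of them is now uniquely ergodic. So Example 3 applies. ∎

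Outside this class entropy is not the criterion. Suspensions of the uniquely ergodic systems of positive entropy constructed in [7] fall under Example 3.

Describing the uncertainty by signals loses little generality. Let $f(t,x,a,\alpha)$ be measurable in $t$, with $\alpha$ in an abstract set. Suppose that the maps $f(t,\cdot,\cdot,\alpha)$ and their $x$-derivatives are uniformly bounded and equicontinuous on compact sets. Then one can take for $B$ the closure of this family of maps, and for $W$ the signals $t\mapsto f(t,\cdot,\cdot,\alpha)$.

The equivalences in Theorem 3 concern all problems with a given $W$. A particular problem may satisfy (7) on $D(W)$ as well. For instance, if $f=f_1(t,x,a)+f_2(t,x,b)$, then $h_\theta$ does not depend on $b$ and (8) coincides with (7). For such systems Theorem 2 gives the minimax maximum principle for every $W$.

We have treated open-loop controls, $C^1$ data, and endpoint equalities imposed only along the nominal disturbance. The nonsmooth data of [11, 15] are not covered, nor are strategies that react to the disturbance, for which see [10].
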